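# Joint Data Compression and Caching: A Short Proof of the $(1-1/e)$ Guarantee with Exact Convex Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to compress and cache data in a tree network so as to save the most latency under an energy budget. Li, Zafari, Towsley, Leung and Swami stated a strongly polynomial $(1-1/e)$-approximation, counting the solution of a convex program as a strongly polynomial step. Their rounding argument fails on a two-node network. We give a short, self-contained proof of the guarantee under the same convention. For positive compression costs, a deterministic algorithm meets every constraint exactly and attains the ratio $1-1/e+10^{-6}$. Its number of arithmetic operations and exactly solved convex programs is polynomial in the number of nodes, with a very large exponent. Obtaining the guarantee in the bit model would put the sum-of-square-roots problem in P.

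## 1 Introduction

A network can answer requests faster by compressing its data or by storing copies near the requester. Both measures consume energy, and they interact, because compressed data takes less cache space. How closely can an efficient algorithm approach the best combination?

Li et al. [1] formulated this question as maximizing a *compression and caching gain*. Their main result is a $(1-1/e)$-approximation. They relax the caching variables, substitute a surrogate objective, take logarithms, optimize two blocks of variables alternately, compare the surrogate with the true objective, and apply pipage rounding. The last step is invalid: their relaxation can have five times the value of every integral solution (see the Appendix). Shortening their calculations therefore cannot suffice.

Our contributions are as follows.

- We prove their comparison theorem for the surrogate in a few lines (Proposition 3.1).
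- We prove the approximation guarantee, with ratio $1-1/e+10^{-6}$ (Theorem 4.1). Compression costs are assumed positive, so that an optimum exists. As in [1], convex programs are solved exactly.
- We show that removing this computational convention would settle an open problem (Proposition 3.2).

The proof of Theorem 4.1 needs no surrogate, logarithmic transformation, alternating optimization or submodularity. Its rounding has more steps than that of [1], because it must respect unequal sizes and the energy budget, but it rests on one dichotomy. Letting caches sample their contents independently beats $1-1/e$ unless the data items are spread thinly over many caches. If they are spread thinly, greedy bin packing beats $1-1/e$. The surplus pays for enforcing the budget.

Section 2 reviews earlier work, Section 3 gives the model, Section 4 proves the theorem, and Section 5 concludes.

## 2 Related Work

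The cost model comes from Zafari et al. [2]. For files of equal size, Shanmugam et al. [3] and Ioannidis and Yeh [4] obtain the ratio $1-1/e$ in caching models by pipage rounding [5]. Li et al. [1] follow that route. We know of no other proof of their theorem.

With unequal sizes, the problem is closer to generalized assignment. Fleischer et al. [6] round a configuration relaxation of that problem by independent sampling. Feige and Vondrák [7] beat $1-1/e$ by a small constant, and the idea of treating thinly spread solutions separately is theirs. Kulik, Shachnai and Tamir [8] obtain $1-1/e-\epsilon$ under budgets whose costs do not depend on the bin; see also [9]. Here size, energy and gain vary continuously and depend on the cache.

Our tools also have earlier sources. Slots come from Shmoys and Tardos [10] and from linear grouping [11], and enumerating the most valuable items goes back to Sahni [12]. Lemma 4.2 adapts the usual proof of the $3/2$ bound for bin packing [13]. Armbruster et al. [14] sample slots and then rematch jobs to them in a scheduling problem; theirs is the closest precedent we know for our second scheme. Lemma 4.4 is the patching argument of Berger et al. [15]. We prove all that we need from these works. The only outside result we use is the Birkhoff–von Neumann decomposition.

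## 3 Model

The network is a rooted tree with $N$ nodes, and node $v$ has cache capacity $S_v$. Leaf $k$ lies at depth $h(k)$ and produces $y_k>0$ bits, which are requested $R_k\ge1$ times at the root. All parameters are nonnegative.

### 3.1 Compression and Caching Costs

The node at depth $i$ on the path of leaf $k$ compresses that leaf's data by a ratio $\delta_{k,i}\in(0,1]$, and caches it if $b_{k,i}=1$. Put
$$x_{k,i}=\prod_{m=i}^{h(k)}\delta_{k,m},\qquad x_{k,h(k)+1}=1 .$$
The node's cost per received bit is
$$f_{k,i}(\delta)=\varepsilon^R_{k,i}+\varepsilon^T_{k,i}\delta+\varepsilon^C_{k,i}(1/\delta-1),$$
where we assume $\varepsilon^C_{k,i}>0$. Caching costs $a_k$ per stored bit; in [1], $a_k=w_{ca}T+(R_k-1)\varepsilon_{kT}$. The energy charged to leaf $k$ is
$$E_k=y_k\sum_{i=0}^{h(k)}\Big(R_kf_{k,i}(\delta_{k,i})\,x_{k,i+1}+a_kb_{k,i}x_{k,i}\Big).$$

### 3.2 Latency Performance

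Let $l^k_{i,i+1}$ be the link latencies on the path of $k$. Its gain, the latency saved by compression and caching, is
$$G_k=R_ky_k\sum_{i=0}^{h(k)-1}l^k_{i,i+1}\Big(1-x_{k,i+1}\prod_{j=0}^i(1-b_{k,j})\Big)\ \ge 0 .$$

### 3.3 Optimization

The problem of [1] is to maximize $G=\sum_kG_k$ subject to
$$\sum_kE_k\le W,\qquad \sum_{k\in C_v}b_{k,h(v)}\,y_kx_{k,h(v)}\le S_v,\qquad \sum_ib_{k,i}\le1,\qquad b_{k,i}\in\{0,1\},\tag{1}$$
where $h(v)$ is the depth of $v$ and $C_v$ is the set of leaves in its subtree. Write $\mathrm{OPT}$ for the optimum and $\alpha=1-1/e$.

The relaxation in [1] allows $b_{k,i}\in[0,1]$. Its surrogate $\tilde G$ replaces $\prod_{j\le i}(1-b_{k,j})$ by $1-\min\{1,\sum_{j\le i}b_{k,j}\}$. The comparison theorem of [1, §4.3] follows from a standard estimate (cf. [16]).

**Proposition 3.1.** *On the relaxed feasible region, $\alpha\tilde G\le G\le\tilde G$. Hence a maximizer of $\tilde G$ attains at least $\alpha$ times the relaxed maximum of $G$.*

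*Proof.* Fix $k,i$, and put $d=x_{k,i+1}\le1$, $t=\sum_{j\le i}b_{k,j}\le1$ and $\pi=\prod_{j\le i}(1-b_{k,j})$. Then $1-t\le\pi\le e^{-t}\le1-\alpha t$, so $\alpha(1-d+dt)\le1-d\pi\le1-d+dt$. Sum with weights $R_ky_kl^k_{i,i+1}$. ∎

The Appendix shows that this bound does not survive rounding, so Section 4 uses a different relaxation.

### 3.4 Complexity Analysis

In [1, §4.3], solving a convex program counts as a strongly polynomial step. Accordingly, we count real arithmetic operations, comparisons, and exact solutions of explicit second-order cone programs. Even feasibility calls for such a convention.

**Proposition 3.2.** *Suppose a polynomial-time Turing machine returns a rational feasible solution for every feasible rational instance of (1). Then deciding $\sum_k\sqrt{n_k}\le t$, for positive integers $n_k$ and $t$, is in P.*

*Proof.* Take a star with $y_k=R_k=1$ and $W=4t$. Set all reception, transmission and compression costs to $1$, except that leaf $k$ has transmission cost $4n_k-2$. The root's least cost per bit is $2$. The least energy of leaf $k$ is therefore $\min_{0<\delta\le1}(4n_k\delta+1/\delta)=4\sqrt{n_k}$. Run the machine for its time bound and check its output. ∎

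Whether this problem is in P is a longstanding open question [17].

## 4 Approximation Algorithm

**Theorem 4.1.** *Assume positive compression costs. A deterministic algorithm decides whether (1) is feasible and, if so, returns a feasible solution with*
$$G\ge(1-1/e+10^{-6})\,\mathrm{OPT}.$$
*It uses $N^{O(1)}$ arithmetic operations and comparisons, and exactly solves $N^{O(1)}$ second-order cone programs of size $N^{O(1)}$. These bounds do not depend on the numerical data.*

Throughout, $\eta=10^{-7}$.

### 4.1 Properties of the Problem Formulation

Fix a leaf and its caching decision, and drop the index $k$. In the variables $0<x_0\le\dots\le x_{h+1}=1$, the gain and the cached size are affine. The energy is convex, because
$$f_i(\delta_i)x_{i+1}=\varepsilon^R_ix_{i+1}+\varepsilon^T_ix_i+\varepsilon^C_i\big(x_{i+1}^2/x_i-x_{i+1}\big).\tag{2}$$
The three terms are nonnegative, so an energy bound keeps $x_h,x_{h-1},\dots,x_0$ successively away from zero. The sublevel sets of the energy are thus compact.

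The *default* of a leaf is its uncached choice of least energy. Caching only adds energy, so no choice is cheaper. Let $W_0$ be $W$ minus the total default energy. The instance is feasible exactly when $W_0\ge0$. From now on, "energy" means energy above the default. We treat an uncached leaf as stored, with size $0$, in a private cache of capacity $0$.

One convex program per leaf and cache finds the largest gain $g^*\le \mathrm{OPT}$ that a single leaf can have in a feasible solution. If $g^*=0$, the defaults are optimal. Otherwise rescale the latencies so that $g^*=N/\eta$.

An *option* $o=(k,v,g_o)$ consists of a leaf, a cache available to it, and an integer $1\le g_o\le N/\eta$, called its gain. Let $A_o$ be the set of pairs $(s,c)\in[0,S_v]\times[0,W_0]$ such that $k$ can be stored at $v$ with size at most $s$, energy at most $c$ and gain at least $g_o$. This set is compact and convex. Discard the options for which it is empty.

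An *assignment* gives each leaf at most one option $o$, together with a point of $A_o$, and respects the capacities and the budget $W_0$. Giving the remaining leaves their defaults yields a solution of (1) with at least the same gain. Rounding down the gains in an optimal solution shows that the best assignment has gain
$$\Gamma\ge \mathrm{OPT}-N\ge(1-\eta)\,\mathrm{OPT}.\tag{3}$$

### 4.2 Convex Relaxation

Fix a best assignment. Call a cache *heavy* if its gain exceeds $\eta^3\Gamma$, and *light* otherwise. The *core* of a cache consists of its $1/\eta$ options of largest gain, or all its options if it has fewer. There are fewer than $\eta^{-3}$ heavy caches, and $\Gamma$ is an integer at most $N^2/\eta$. We try all $N^{O(1)}$ possibilities for $\Gamma$, the heavy caches and their cores, and keep the best feasible output. It suffices to analyze the correct guess.

Let $P$ be a set of at most $1/\eta$ options at $v$, with total gain $g(P)$. A *filling of $v$ with core $P$* gives every option $o$ at $v$ a mass $m_o\ge0$ and a point $(s_o,c_o)\in A_o$ such that:

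- $m_o=1$ for $o\in P$, and $m_o=0$ if $o\notin P$ and $g_o>\eta\,g(P)$;
- each leaf has total mass at most $1$, and the *load* $\sum_om_os_o$ is at most $S_v$;
- if $v$ is light, the gain $\sum_om_og_o$ is at most $\eta^3\Gamma$.

The energy of the filling is $\sum_om_oc_o$.

The relaxation chooses for each cache a probability distribution $(z_{v,P})_P$ on cores, and one filling for each core in its support. A heavy cache must use its guessed core. Summed over the caches and in expectation, each leaf must have mass at most $1$, the energy must be at most $W_0$, and the gain must be at least $\Gamma$. The fixed assignment meets these requirements.

This is a convex program of size $N^{O(1)}$. Use the variables $z_{v,P}$ and, for each $P$ and $o$, the triple $(u,us_o,uc_o)$ with $u=z_{v,P}m_o$. All constraints are linear, except that this triple must lie in the cone over $\{1\}\times A_o$. To describe that cone, multiply the vector $x$ by $u$ and bound each quotient in (2) by a variable $t_i$ with $x_{i+1}^2\le x_it_i$. These are second-order cone constraints. Solve the program.

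### 4.3 Sampling Schemes

A *piece* is an option together with a point of its set $A_o$ and a positive mass. Pieces may be split. A *slot* is a collection of pieces of total mass at most $1$, and its *width* is their largest size. A *layout* of a cache is a family of slots whose widths sum to at most its capacity. Thus, in a layout, any choice of one whole option per slot fits in the cache.

We make slots by *grouping*. Sort pieces of total load $\Lambda$ by decreasing size, and cut them into groups of mass $1/r$, the last possibly lighter. Let $\sigma_i$ be the largest size in group $i$. Every size in group $i$ is at least $\sigma_{i+1}$, so
$$\sigma_2+\sigma_3+\dots\le r\Lambda.\tag{4}$$

Convert the fillings into layouts in three steps.

1. Commit the cores of the heavy caches to the output, and subtract their sizes from the capacities. Their leaves have no other mass. Let $F$ be their gain, and let $B$ be the expected energy of everything else. Every remaining piece has $g_o\le\eta\Gamma$.
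2. Empty each light filling whose energy exceeds $\eta^2B$. The probabilities of these fillings sum to at most $\eta^{-2}$, so the expected gain falls by at most $\eta\Gamma$.
3. In each filling, group the non-core pieces with $r=1$ and discard the first group, losing at most $\eta\,g(P)$. Each other group and each uncommitted core option becomes a slot. By (4), these slots form a layout.

Each cache now has a random layout, which is constant if the cache is heavy. The total expected gain $U$ of the layouts satisfies
$$F+U\ge(1-\eta)^2\,\Gamma\ge(1-2\eta)\Gamma.\tag{5}$$

The *mean* of a random layout consists of the pieces of all its outcomes, with masses multiplied by the outcome probabilities.

**Lemma 4.2.** *Take any part of the mean of a random layout and multiply its masses by $13$. The resulting pieces can be distributed among $20$ layouts.*

*Proof.* Let $S$ be the capacity. The mean has load at most $S$. Its pieces of size above $S/2$ have total mass at most $1$, since a layout has at most one slot that wide. Group the chosen part with $r=13$; after the multiplication, each group is a slot. Give the first slot its own layout. The others have total width at most $13S$ by (4), and at most $13$ of them are wider than $S/2$.

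Open $13$ layouts, put the wide slots into different ones, and add each other slot wherever it fits. If $13$ slots were left over, pairing them with these layouts would give total width above $13S$. So at most $12$ remain, each of width at most $S/2$. They fit into $6$ more layouts, and $1+13+6=20$. ∎

We compare two schemes. In both, the caches choose independently.

**Scheme A.** Each cache samples its random layout.

**Scheme B.** From its mean, each light cache keeps for every leaf the mass $10^{-3}$ of largest gain, or all of that leaf's mass if there is less. It applies Lemma 4.2 and picks one of the $20$ layouts uniformly. Each heavy cache multiplies the masses in its layout by $13/20$.

Let $D$ be the total energy of the chosen layouts. In either scheme, heavy caches contribute constants, and each light cache contributes between $0$ and $13\eta^2B$. Hence
$$\mathbb ED\le B,\qquad \operatorname{Var}D\le13\eta^2B^2.\tag{6}$$

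For $1\le j\le N/\eta$, let $Y_{kjv}$ be the mass of the pieces of leaf $k$ with $g_o\ge j$ in the layout chosen by $v$. Put $Y_{kj}=\sum_vY_{kjv}$. If each leaf keeps only its unit of mass of largest gain, we obtain a fractional matching of leaves to slots. Its energy is at most $D$, and its gain is
$$Z=\sum_{k,j}\min\{1,Y_{kj}\}.$$
Define
$$\hat Z=\sum_{k,j}\Big(1-\prod_v(1-Y_{kjv})\Big)\ \text{ in Scheme A},\qquad \hat Z=\sum_{k,j}\Big(Y_{kj}-(Y_{kj}-\mathbb EY_{kj})^2\Big)\ \text{ in Scheme B}.$$

**Lemma 4.3.** *In both schemes $Z\ge\hat Z$, and in at least one of them $\mathbb E\hat Z\ge(\alpha+40\eta)U$.*

*Proof.* Let $p_{kjv}$ be the mean of $Y_{kjv}$ in Scheme A. Then $U=\sum_{k,j,v}p_{kjv}$. Put $Q=\sum_{k,j,v}p_{kjv}^2$. For fixed $k,j$, write $p_v=p_{kjv}$, $X=\sum_vp_v\le1$ and $q=\sum_vp_v^2\le1$.

In Scheme A, $Z\ge\hat Z$ because each $Y_{kjv}$ lies in $[0,1]$. By $1-p\le e^{-p-p^2/2}$ and concavity,
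$$1-\prod_v(1-p_v)\ \ge\ (1-e^{-X})+e^{-X}(1-e^{-q/2})\ \ge\ \alpha X+\frac{1-e^{-1/2}}{e}\,q\ \ge\ \alpha X+\frac q7 .$$
By independence, summing gives
$$\mathbb E\hat Z\ge\alpha U+Q/7.\tag{7}$$

In Scheme B, the mean $\mu=\mathbb EY_{kj}$ satisfies
$$0.65\sum_v\min\{p_v,10^{-3}\}\le\mu\le0.65 .$$
Thus $(Y_{kj}-\mu)^2\ge Y_{kj}-\mu-\frac14\ge Y_{kj}-1$, which gives $Z\ge\hat Z$. Each nonconstant $Y_{kjv}$ lies in $[0,0.013]$, so $\operatorname{Var}Y_{kj}\le0.013\mu$. Since $0.987\cdot0.65>0.64$ and $\min\{p,10^{-3}\}\ge p-250p^2$, summing gives
$$\mathbb E\hat Z\ge0.64\,(U-250Q).\tag{8}$$

If $Q\ge U/35000$, then (7) is at least $(\alpha+40\eta)U$. Otherwise (8) is at least $0.635\,U$, while $\alpha+40\eta<0.633$. ∎

### 4.4 Rounding

It remains to make a fractional matching integral without raising its energy.

**Lemma 4.4.** *Let each edge of a bipartite multigraph have gain $g\in[0,\theta]$ and energy $c\ge0$. From a fractional matching with gain at least $Z_0$ and energy at most $B$, one can find in strongly polynomial time a matching with gain at least $Z_0-5\theta$ and energy at most $B$.*

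*Proof.* By the Birkhoff–von Neumann theorem, a fractional bipartite matching can be written, in strongly polynomial time, as a convex combination of polynomially many matchings. Plot their energies and gains in the plane and take the upper boundary of the convex hull. This gives a mixture of just two matchings $M,M'$ with gain at least $Z_0$ and energy at most $B$. If either alone meets both bounds, return it. Otherwise we may assume $c(M)\le B<c(M')$ and $g(M)<g(M')$. Choose $\lambda>0$ so that $w=g-\lambda c$ has
$$w(M)=w(M')\ge Z_0-\lambda B .$$

List the edges of $M\triangle M'$ one component at a time, in order along each path or cycle, and regard the list as cyclic. Starting from $M$, toggle its edges one by one. The changes in $w$ sum to zero. If we begin just after a minimum prefix sum, $w$ therefore never falls below $w(M)$. Stop when the energy first exceeds $B$. The gain is then at least $w(M)+\lambda B\ge Z_0$. Undo the last toggle, which restores the budget and loses at most $\theta$.

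The toggled edges form a cyclic interval. Two current edges can share a vertex only if they are adjacent in a component and exactly one of them was toggled. At most two such pairs occur at the ends of the interval. At most two more consist of the first and last listed edges of a partly toggled cycle. Delete one edge from each pair. ∎

*Proof of Theorem 4.1.* Use the scheme supplied by Lemma 4.3. Put $\Delta=(D-\mathbb ED)/B$, or $\Delta=0$ if $B=0$, and let
$$\Psi=\hat Z-U\Big(\eta+\frac{\Delta^2}{4\eta}\Big),\qquad \beta=\alpha+35\eta .$$
By (6), $\mathbb E\Delta^2\le13\eta^2$, so $\mathbb E\Psi\ge\beta U$. Fix the layouts one cache at a time without decreasing the conditional expectation of $\Psi$. These expectations take polynomially many operations, because $\Psi$ is a sum of products over independent caches and of quadratic terms. At the end, $\Psi\ge\beta U$.

Since $\eta+\Delta^2/(4\eta)\ge|\Delta|$ and $\beta\le1$, the fixed layouts satisfy
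$$Z\ge(1+|\Delta|)\,\beta U,\qquad D\le(1+|\Delta|)\,B .$$
Divide the fractional matching by $1+|\Delta|$ and apply Lemma 4.4 with $\theta=\eta\Gamma$. We obtain a matching of leaves to slots with energy at most $B$ and gain at least $\beta U-5\eta\Gamma$.

Add the committed cores. Each leaf is used at most once, the capacities hold by the definition of a layout, and the energy is at most $W_0$ by the definition of $B$. So we have an assignment. By (5) and (3), its gain is at least
$$F+\beta U-5\eta\Gamma\ \ge\ (\beta-7\eta)\Gamma\ \ge\ (\alpha+27\eta)\,\mathrm{OPT}\ \ge\ (\alpha+10^{-6})\,\mathrm{OPT}.$$
The compression ratios are recovered as $\delta_{k,i}=x_{k,i}/x_{k,i+1}$. The numbers of guesses, options, cores, pieces and slots are all $N^{O(1)}$, which gives the stated operation count. ∎

## 5 Conclusion

For positive compression costs and exactly solved convex programs, the guarantee stated in [1] holds, and its ratio can be slightly exceeded. Our enumeration makes the exponent of the running time very large, so the result is theoretical. It gives no guarantee for the alternating algorithm evaluated in [1]. We leave open the design of a practical algorithm with the same ratio.

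## Appendix

Section 4.4 of [1] asserts that rounding produces a feasible integral solution with at least $1-1/e$ times the relaxed optimum. The following instance has no such solution. It meets the side conditions used there: the capacities and the budget are integers, and $a_k\le1$.

**Example.** Take one leaf attached to the root, with $y=2$, $R=l=a=1$ and $W=9$. Both nodes have capacity $1$ and costs $\varepsilon^R=\varepsilon^T=1$, $\varepsilon^C=45$.

The fractional choice $\delta_0=\delta_1=1$, $b_0=\frac12$, $b_1=0$ uses energy $9$ and storage $1$. It is feasible for the relaxation and has gain $1$.

In any feasible solution, the compression energy alone gives
$$9\ \ge\ 90\Big[\Big(\frac1{\delta_1}-1\Big)+\delta_1\Big(\frac1{\delta_0}-1\Big)\Big]\ \ge\ 90\,(1-\delta_0\delta_1).$$
Thus $\delta_1\ge\delta_0\delta_1\ge0.9$. The data has size at least $1.8$ at both nodes, so it cannot be cached. Every feasible integral solution therefore has gain $2(1-\delta_1)\le0.2$.
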